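\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LL}{\mathscr L}
\newcommand{\Ry}{\mathscr R_y}
\newcommand{\Rw}{\mathscr R_w}
\newcommand{\hS}{\widehat\Sigma}

\begin{document}

\begin{abstract}
We determine how much can be lost by refining controllers from an abstraction one subsystem at a time. The subsystems are general Markov decision processes with weakly continuous kernels, continuous outputs, compact external input sets and independent noises, and each has its own tolerances. The error of an abstraction is the largest drop in optimal satisfaction probability over reactive specifications, in which an opponent may observe the state. We show that if the network with its internal inputs left open has error $\eta$, then a product of local refinements loses at most $\sqrt{2\eta}$, for every specification and every continuous interconnection that respects the tolerances. The bound does not depend on the number of subsystems or on the horizon, which may be infinite. It is tight up to an absolute constant among specification-independent refinements of product form. The main step is a converse theorem: a lifted relation based on relative entropy determines the error up to a square root, and its optimal cost is exactly additive over subsystems. The usual $\delta$-lifted relations admit no such converse. For finite models and horizons, the upper bound also holds without an opponent, provided that interconnections match the internal signals exactly.
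\end{abstract}

\title[The Price of Compositional Refinement]{The Price of Compositional Refinement in Open Networks of Weakly Continuous MDPs Is a Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

{\bf Motivations.} A controller for a large stochastic network is often designed on an abstraction and then refined to the concrete model. To keep this tractable, one relates each subsystem to its own abstraction and multiplies the local couplings. Lavaei, Soudjani and Zamani~\cite{LSZ} developed this method for general Markov decision processes (gMDPs). If the $i$-th coupling leaves its relation with probability at most $\delta_i$ per step, the refined controller loses at most
\begin{equation}\label{eq:old}
\gamma=1-\prod_{i=1}^N(1-\delta_i)^{H+1}
\end{equation}
in satisfaction probability over the horizon $H$. On their benchmark this is far less conservative than earlier bounds. It is, however, only a sufficient condition. When $\gamma$ is close to one, the cause may be a poor abstraction, a poor notion of relation, or the decision to work compositionally. We ask how conservative compositional refinement has to be.

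{\bf Related literature.} The $\delta$-lifted relations of~\cite{LSZ} extend those of~\cite{HSA} to systems with internal inputs. Couplings for linear systems are optimized in~\cite{vHH}, and the area is surveyed in~\cite{survey}. Bisimulation and game metrics~\cite{DGJP,dAMRS} have exact logical characterizations, but in real-valued logics whose formulas need not express satisfaction probabilities. Compositional upper bounds for such metrics are given in~\cite{GLT}. The linear accumulation of $\delta$ over time is attained by some pairs of systems~\cite{BA}, which does not make it accurate for a given pair. In the exact setting, probabilistic forward simulation characterizes trace distribution inclusion in all contexts~\cite{LSV}.

Several of our tools are known. Barthe and Olmedo~\cite{BO} use liftings based on $f$-divergences in a sound relational logic. Our one-step cost is the logarithmic entropy-transport functional of~\cite{LMS}; see also~\cite{CPSV}. The comparison of testing errors with a multiplicative affinity is classical in statistics~\cite{LeCam}. The pattern of a multiplicative relaxation that is accurate up to a square root also occurs in parallel repetition of games~\cite{BHHRRS,Raz}.

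{\bf Our Contributions.} We measure an abstraction by its \emph{error}, the largest drop in optimal satisfaction probability over reactive specifications. This quantity involves no relation or coupling, and it bounds from below the loss of every method that is valid for these specifications. For weakly continuous gMDPs with continuous outputs, compact external input sets and independent noises, we prove the following.
\begin{enumerate}
\item \emph{A converse theorem.} There is a lifted relation whose least cost $\Delta$, given by a Bellman recursion, satisfies
\[
1-e^{-\Delta}\le\text{error}\le\sqrt{1-e^{-2\Delta}}
\]
for every finite or infinite horizon (Theorem~\ref{thm:converse}). This cost is exactly additive under parallel composition (Theorem~\ref{thm:add}).
\item \emph{Compositionality costs at most a square root.} If the open network has error $\eta$, then a product of local refinements loses at most $\sqrt{2\eta}$ on it and on all interconnections that respect the local tolerances (Theorem~\ref{thm:main}).
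\item \emph{The square root is necessary.} There are networks in which a monolithic refinement loses at most $\eta$, while every specification-independent refinement of product form loses at least $\sqrt\eta/1800$ (Theorem~\ref{thm:tight}).
\end{enumerate}
These results allow specifications with an opponent. For finite models and horizons we also prove (2) without an opponent, for interconnections that match internal signals exactly (Theorem~\ref{thm:passive}).

{\bf Recent Works.} The constructions in~\cite{Saharsh,Nazeri} give new sufficient conditions and scalable abstractions for structured stochastic systems. The completeness results of~\cite{ML,GL} concern abstractions that are made increasingly fine, whereas here the abstraction is given. The assume-guarantee rule of~\cite{MQK} is complete for exact simulation. For two laws on the same path space, the optimal step-by-step (bicausal) coupling can be worse than total variation by a factor linear in the horizon~\cite{AHP}, although one-sided causal couplings obey a horizon-free Pinsker inequality~\cite{BZ}. We know of no earlier converse for approximate relations between gMDPs that is uniform in the horizon and the network size.

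{\bf Organization.} Section~\ref{sec:gmdp} introduces the models and the error. Section~\ref{sec:rel} contains the relation and its converse theorem, and Section~\ref{sec:net} contains the results on networks. Section~\ref{sec:lin} computes the least cost for a class of linear systems, and Section~\ref{sec:case} compares it with $\delta$-lifted relations. Proofs are in the Appendix.

\section{General Markov Decision Processes}\label{sec:gmdp}

\subsection{Preliminaries and Notations}
All spaces are Polish, and $\mathcal P(X)$ is the set of Borel probability measures on $X$ with the weak topology. We write $\mu(f)=\int f\,d\mu$, and $\KL(\alpha\|\mu)$ for relative entropy. The marginals of $\LL\in\mathcal P(X\times\hat X)$ are $\LL^1$ and $\LL^2$. Total variation distance means $\sup_E|\mu(E)-\hat\mu(E)|$, and lsc means lower semicontinuous. The horizon is $H\in\N\cup\{\infty\}$, and times $k$ belong to $\N=\{0,1,\dots\}$.

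\subsection{General Markov Decision Processes}

\begin{definition}
A gMDP $\Sigma=(X,W,U,\pi,T,Y,h)$ has a state space $X$, an internal input space $W$, an external input space $U$, an initial law $\pi$, a transition kernel $T(\cdot|x,w,\nu)$ and an output map $h:X\to Y$. It is \emph{regular} if $U$ is compact, $h$ is continuous, and $T$ is weakly continuous in $(x,w,\nu)$.
\end{definition}

All gMDPs below are regular. This covers finite MDPs. It also covers systems $x(k+1)=f(x(k),w(k),\nu(k),\varsigma(k))$ with i.i.d.\ noise, compact $U$, continuous $h$, and $f$ continuous in its first three arguments. For $\rho\in\mathcal P(U)$ we put $T(\cdot|x,w,\rho)=\int T(\cdot|x,w,\nu)\rho(d\nu)$.

We compare $\Sigma$ with an abstraction $\hS=(\hat X,\hat W,\hat U,\hat\pi,\hat T,\hat Y,\hat h)$. The pair comes with two \emph{tolerances}, which are nonempty closed relations $\Ry\subseteq Y\times\hat Y$ and $\Rw\subseteq W\times\hat W$. The usual choice is $\Ry=\{\|y-\hat y\|\le\epsilon\}$.

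\subsection{Tests and Refinements}
As in reactive synthesis, a specification may involve discrete signals exchanged between the controller and its environment.

\begin{definition}\label{def:test}
A \emph{test} of horizon $H$ is run on $\Sigma$ as follows. At each time $k\le H$:
\begin{itemize}
\item the state $x(k)$ is revealed, the controller sends a message $a(k)$, and a reply $b(k)$ follows, both from finite alphabets;
\item if $k<H$, a prescribed function of the messages and replies so far gives $(w(k),\hat w(k))\in\Rw$, the controller chooses $\nu(k)$, and the state moves under $w(k)$ and $\nu(k)$.
\end{itemize}
On $\hS$ the test is run in the same way, with $\hat w(k)$ and $\hat\nu(k)$. The payoffs are Borel functions $\varphi(a,b,y)$ and $\hat\varphi(a,b,\hat y)$ of the whole sequences, with values in $[0,1]$, such that
\begin{equation}\label{eq:compat}
\varphi(a,b,y)\ge\hat\varphi(a,b,\hat y)\quad\text{whenever }(y(k),\hat y(k))\in\Ry\text{ for all }k\le H.
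\end{equation}
In an \emph{adversarial} test the replies are chosen by an opponent. In a \emph{passive} test they are drawn from prescribed distributions that depend only on the preceding messages and replies.
\end{definition}

Policies and opponents are Borel functions of a private random seed and of all states, inputs, messages and replies so far. Let $J(\sigma)$ be the expected payoff of a policy $\sigma$ on $\Sigma$, with the infimum over opponents if the test is adversarial. Define $\hat J(\hat\sigma)$ likewise. The \emph{error} of the abstraction is
\[
d_H(\hS,\Sigma)=\sup_{\text{tests}}\Big(\sup_{\hat\sigma}\hat J(\hat\sigma)-\sup_\sigma J(\sigma)\Big).
\]
The same supremum over passive tests only is denoted by $d^\circ_H(\hS,\Sigma)$.

\begin{definition}
A \emph{refinement} $\mathcal R$ is a family of Borel kernels that does not depend on the test or on the abstract policy. It generates $\hat x(0)$ from $x(0)$, then $\nu(k)$ from the history of $(x,\hat x,w,\hat w,\hat\nu)$ up to time $k$, and $\hat x(k+1)$ from this history and $x(k+1)$. Running $\hat\sigma$ on the generated states gives a concrete policy $\mathcal R\hat\sigma$. The \emph{loss} of $\mathcal R$ is the supremum of $\hat J(\hat\sigma)-J(\mathcal R\hat\sigma)$ over all tests and all $\hat\sigma$.
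\end{definition}

Every loss is at least $d_H$. For a system without internal inputs, take no messages, let $\hat\varphi$ indicate an event, and let $\varphi$ indicate a Borel set containing its $\epsilon$-expansion. A loss of at most $\gamma$ then gives the closeness guarantee of~\cite[Theorem~3.5]{LSZ}; its second inequality follows by taking complements.

\section{Approximate Probabilistic Relations based on Entropic Lifting}\label{sec:rel}

A $\delta$-lifting has exact marginals and may leave the relation. We instead require the lifting to stay in the relation, and charge it for inexact marginals. For a Borel function $V:X\times\hat X\to[0,\infty]$, put
\begin{align*}
c(\LL;\mu,\hat\mu)&=\tfrac12\KL(\LL^1\|\mu)+\tfrac12\KL(\LL^2\|\hat\mu),\\
\mathcal K(\mu,\hat\mu;V)&=\inf_{\LL\in\mathcal P(X\times\hat X)}\big\{c(\LL;\mu,\hat\mu)+\LL(V)\big\}.
\end{align*}
Let $\iota(x,\hat x)=0$ if $(h(x),\hat h(\hat x))\in\Ry$, and $\iota(x,\hat x)=\infty$ otherwise. We abbreviate $s=(x,\hat x,w,\hat w,\hat\nu)$.

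\begin{definition}\label{def:rel}
An \emph{entropic relation} between $\hS$ and $\Sigma$ with budget $\Delta\in[0,\infty]$ consists of Borel functions $S_k\ge\iota$ for $k\le H$, a lifting $\LL_{\rm in}$, and Borel maps $s\mapsto(\rho_k,\LL_k)\in\mathcal P(U)\times\mathcal P(X\times\hat X)$ for $k<H$, such that
\begin{align}
c(\LL_{\rm in};\pi,\hat\pi)+\LL_{\rm in}(S_0)&\le\Delta,\label{eq:init}\\
c\big(\LL_k;T(\cdot|x,w,\rho_k),\hat T(\cdot|\hat x,\hat w,\hat\nu)\big)+\LL_k(S_{k+1})&\le S_k(x,\hat x)\label{eq:step}
\end{align}
for all $s$ with $(w,\hat w)\in\Rw$. The least budget is denoted by $\Delta_H(\hS,\Sigma)$.
\end{definition}

The related pairs at time $k$ are those with $S_k<\infty$, and $\rho_k$ is a randomized interface function. The \emph{associated refinement} draws $\hat x(0)$ from $\LL_{\rm in}$ conditioned on $x(0)$, applies $\nu(k)\sim\rho_k$, and draws $\hat x(k+1)$ from $\LL_k$ conditioned on $x(k+1)$. Any Borel versions of these conditional laws may be used.

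\begin{remark}
An $(\epsilon,\delta)$-relation in the sense of~\cite{LSZ}, with a Borel interface and $\delta<1$, gives an entropic relation with budget $-(H+1)\log(1-\delta)$ for finite $H$. Indeed, after a $\delta$-lifting is conditioned on the state relation, each marginal has density at most $1/(1-\delta)$.
\end{remark}

The least budget is found by dynamic programming. Let $V_0=\iota$ and
\begin{equation}\label{eq:bellman}
\begin{aligned}
\kappa_n(s)&=\inf_{\rho\in\mathcal P(U)}\mathcal K\big(T(\cdot|x,w,\rho),\hat T(\cdot|\hat x,\hat w,\hat\nu);V_n\big),\\
V_{n+1}(x,\hat x)&=\iota(x,\hat x)+\sup_{(w,\hat w)\in\Rw,\ \hat\nu\in\hat U}\kappa_n(s),\qquad V_\infty=\sup_nV_n.
\end{aligned}
\end{equation}
For finite models, each $\kappa_n(s)$ is the value of a finite-dimensional convex program.

\begin{proposition}\label{prop:dp}
The functions $V_n$ are lsc and nondecreasing in $n$. The least budget is attained and equals $\mathcal K(\pi,\hat\pi;V_H)$. Moreover $\Delta_\infty=\sup_n\Delta_n$, and for $H=\infty$ there is an optimal relation that does not depend on $k$.
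\end{proposition}

\begin{theorem}\label{thm:converse}
Let $\Sigma$ and $\hS$ be regular, and let $H\in\N\cup\{\infty\}$.
\begin{enumerate}
\item[(i)] The refinement associated with an entropic relation of budget $\Delta$ has loss at most $\sqrt{1-e^{-2\Delta}}$.
\item[(ii)] Conversely, $d_H(\hS,\Sigma)\ge1-e^{-\Delta_H(\hS,\Sigma)}$.
\end{enumerate}
\end{theorem}

Part (i) is a change-of-measure argument. Part (ii) says that if no relation of small budget exists, then some specification is met markedly better on $\hS$ than by \emph{any} controller on $\Sigma$. Its proof builds this specification from dual solutions of~\eqref{eq:bellman}, without losing anything from one time step to the next.

\section{Interconnected gMDPs and the Price of Compositionality}\label{sec:net}

\subsection{Interconnected gMDPs}
Consider $N$ pairs $(\hS_i,\Sigma_i)$ with tolerances $\mathscr R_{y_i}$ and $\mathscr R_{w_i}$.

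\begin{definition}
The \emph{open network} $\Sigma^\otimes$ is the parallel composition of the $\Sigma_i$: all spaces, initial laws, kernels and output maps are products. Define $\hS^\otimes$ likewise, with tolerances $\Ry=\prod_i\mathscr R_{y_i}$ and $\Rw=\prod_i\mathscr R_{w_i}$. An \emph{interconnection} removes the internal inputs by substituting $w=g(y)$ and $\hat w=\hat g(\hat y)$, where $g$ and $\hat g$ are continuous. It is \emph{admissible} if
\begin{equation}\label{eq:adm}
(g(y),\hat g(\hat y))\in\Rw\quad\text{for all }(y,\hat y)\in\Ry .
\end{equation}
\end{definition}

Condition~\eqref{eq:adm} is the compositionality condition of~\cite[Theorem~4.3]{LSZ}, written for outputs. We keep internal outputs as part of $y$, since a test is free to ignore them.

A refinement has \emph{product form} if each of its kernels is a product over $i$ whose $i$-th factor sees only the $i$-th component of the new concrete state. The factors may depend on the earlier history of the whole network. The refinement is \emph{local} if the $i$-th factor uses only the signals $x_i,\hat x_i,w_i,\hat w_i,\hat\nu_i$. The refinements of~\cite{LSZ} are local.

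\subsection{Compositional Refinements for Interconnected gMDPs}

\begin{theorem}\label{thm:add}
For regular subsystems, the product of entropic relations with budgets $\Delta^{(i)}$ is an entropic relation with budget $\sum_i\Delta^{(i)}$, both for the open network and for every admissible interconnection. No relation for the open network improves on the optimal product:
\[
\Delta_H(\hS^\otimes,\Sigma^\otimes)=\sum_{i=1}^N\Delta_H(\hS_i,\Sigma_i).
\]
\end{theorem}

We can now state the main result. Its hypothesis allows a different centralized controller for each specification. Its conclusion provides one local refinement for all of them.

\begin{theorem}\label{thm:main}
Let all subsystems be regular, let $H\in\N\cup\{\infty\}$, and put $\eta=d_H(\hS^\otimes,\Sigma^\otimes)$. Let $\mathcal R_i$ be the refinement associated with an optimal entropic relation between $\hS_i$ and $\Sigma_i$. Then the local refinement $\prod_i\mathcal R_i$ has loss at most
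\[
\sqrt{2\eta-\eta^2}
\]
on the open network and on every admissible interconnection.
\end{theorem}

The square root is a property of product refinements themselves, so no sharper analysis can remove it.

\begin{theorem}\label{thm:tight}
For every $\eta\in(0,1]$ there are a finite horizon and a network of identical pairs of finite Markov chains, without inputs, such that
\begin{enumerate}
\item[(i)] some refinement of the whole network has loss at most $\eta$;
\item[(ii)] every refinement of product form has loss at least $\sqrt\eta/1800$.
\end{enumerate}
\end{theorem}

The opponent is what allows a relation between individual states to be complete. For finite models one can do without the opponent, at the cost of local refinements that keep a belief about the concrete state.

\begin{theorem}\label{thm:passive}
Let all $\Sigma_i$ and $\hS_i$ be finite, let $H<\infty$, and put $\eta=d^\circ_H(\hS^\otimes,\Sigma^\otimes)$. There are refinements $\mathcal R_i$, each determined by the $i$-th pair, its tolerances and $H$, whose product loses at most $\sqrt{2\eta-\eta^2}$ on passive tests. This holds on the open network and on every admissible interconnection with $g(y)=\hat g(\hat y)$ for all $(y,\hat y)\in\Ry$.
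\end{theorem}

\begin{remark}\label{rem:wiring}
In Theorems~\ref{thm:main} and~\ref{thm:passive}, $\eta$ cannot be replaced by the error of one particular interconnection. Let subsystems $1$ and $2$ each hold a fair bit, with no constraint on their output mismatch. Subsystem $3$ reads both bits, and its outputs must match exactly. At time $1$ it outputs $x_1\oplus x_2$ in the concrete network and $\hat x_1$ in the abstract one. The refinement with $\hat x_1=x_1\oplus x_2$ and $\hat x_2=x_2$ has loss $0$. Under a product refinement, $\hat x_1(0)$ is independent of $x_1\oplus x_2$. It therefore loses $1/2$ on the test that asks the controller to predict $y_3(1)$ at time $0$.
\end{remark}

\section{Optimal Relations for Linear Gaussian Systems}\label{sec:lin}

Consider a linear system and a reduced-order model,
\begin{align*}
\Sigma:&\quad x(k+1)=Ax(k)+Dw(k)+B\nu(k)+R\varsigma(k),& y&=Cx,\\
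\hS:&\quad \hat x(k+1)=\hat A\hat x(k)+\hat D\hat w(k)+\hat B\hat\nu(k)+\hat R\hat\varsigma(k),& \hat y&=\hat C\hat x,
\end{align*}
with standard normal noises in $\R^r$ and $\Ry=\{\|y-\hat y\|\le\epsilon\}$. Suppose that a matrix $P$ satisfies
\begin{equation}\label{eq:match}
AP=P\hat A,\qquad \hat C=CP,\qquad R=P\hat R.
\end{equation}
Let $Z=\{Dw-P\hat D\hat w-P\hat B\hat\nu:(w,\hat w)\in\Rw,\ \hat\nu\in\hat U\}$. Put $E_0(e)=0$ if $\|Ce\|\le\epsilon$ and $E_0(e)=\infty$ otherwise, and
\[
E_{n+1}(e)=E_0(e)+\sup_{z\in Z}\ \min_{\nu\in U,\ \theta\in\R^r}\Big\{\tfrac18\|\theta\|^2+E_n(Ae+B\nu+R\theta+z)\Big\}.
\]

\begin{theorem}\label{thm:lin}
If~\eqref{eq:match} holds, $\hat U$ is compact, and $U$ is compact and convex, then $V_n(x,\hat x)=E_n(x-P\hat x)$ for all $n\in\N$.
\end{theorem}

The variable $\theta$ is a shift between the two noises, as in the coupling compensators of~\cite{vHH}. The theorem shows that, for the entropic cost, such shifts are optimal among all liftings. By Theorem~\ref{thm:converse}, a deterministic minimum-energy problem thus bounds the error from both sides.

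\section{Case Study}\label{sec:case}

Consider $N$ scalar subsystems and their abstractions,
\[
x_i(k+1)=x_i(k)+w_i(k)+\varsigma_i(k),\qquad \hat x_i(k+1)=\hat x_i(k)+\hat w_i(k)+\hat\varsigma_i(k).
\]
They start at $0$, the noises are standard normal, and the outputs equal the states. The tolerances are $|y_i-\hat y_i|\le\epsilon$ and $|w_i-\hat w_i|\le\beta$. One admissible interconnection is a ring of oscillators, $w_i=\beta\sin(y_{i-1}-y_i)$, abstracted by the decoupled network $\hat w_i=0$.

We apply Theorem~\ref{thm:lin} with $1\le H<\infty$. The choice $\theta=-z$ gives an upper bound. The choice $z\equiv\beta$ and the Cauchy--Schwarz inequality give a lower bound. Thus
\[
\frac{\max\{H\beta-\epsilon,0\}^2}{8H}\le\Delta_H(\hS_i,\Sigma_i)\le\frac{H\beta^2}{8},
\]
and the local refinement loses at most $\beta\sqrt{NH}/2$. Take $H=100$, $\beta=10^{-3}$ and $\epsilon=10^{-2}$. For $N=100$ the loss is at most $0.05$. For $N=10^5$ the open network has error at least $0.63$, so no method can certify a smaller loss for it.

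\subsection{Comparison}
Every $(\epsilon,\delta)$-relation for one of these subsystems has
\begin{equation}\label{eq:delta}
\delta\ge2F(\beta/2)-1,
\end{equation}
where $F$ is the standard normal distribution function. To see this, assume $\delta<1$ and let $e^*\le\epsilon$ be the supremum of $x-\hat x$ over the state relation. Take a related pair with $x-\hat x>e^*-t$, and take $w-\hat w=\beta$. Related successors satisfy $x'-e^*\le\hat x'$. The two sides are normal with unit variance, and the mean of the left side is larger by at least $\beta-t$. Comparing both with the midpoint of the means gives $\delta\ge2F((\beta-t)/2)-1$. Now let $t\downarrow0$.

For $N=100$ and the parameters above, \eqref{eq:old} and~\eqref{eq:delta} give $\gamma>0.98$, however the local liftings are chosen. For a monolithic relation on the open network, the same argument applied to $N^{-1/2}\sum_i(x_i-\hat x_i)$ gives $\delta\ge2F(\sqrt N\beta/2)-1$. The resulting bound $1-(1-\delta)^{H+1}$ exceeds $0.33$.

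Finally, let $\beta=N^{-1/2}H^{-3/4}$ and $H\to\infty$, with $N$ fixed. The error is at most $H^{-1/4}/2$ and tends to $0$, while both $\delta$-based bounds tend to $1$. Hence $\delta$-lifted relations have no horizon-independent converse.

\section{Discussion}

For regular gMDPs, compositional refinement loses at most a square root relative to the error of the open network, and this is tight for refinements of product form. Conservatism beyond that, as in Section~\ref{sec:case}, comes from the chosen relation and can be removed by local computations. The new bound does not dominate~\eqref{eq:old} in every instance, so one should use the better of the two refinements.

Some questions remain. Theorem~\ref{thm:tight} uses an adversarial test, and it does not cover local refinements that share hidden randomness or are tailored to one specification. We have not shown that Theorem~\ref{thm:passive} is tight. Dependent noises across subsystems are not treated.

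\section{Appendix}

We use standard properties of relative entropy~\cite{DE}: joint convexity, joint lower semicontinuity, the chain rule, monotonicity under maps, and the Gibbs formula $\min_\alpha\{\KL(\alpha\|\mu)+\alpha(u)\}=-\log\mu(e^{-u})$. The inequality $\alpha(E)\log(1/\mu(E))\le\KL(\alpha\|\mu)+\log2$ and Prokhorov's theorem show that
\begin{equation}\label{eq:compact}
\{(\mu,\alpha):\mu\in\mathcal T,\ \KL(\alpha\|\mu)\le t\}\ \text{is compact}
\end{equation}
whenever $\mathcal T\subseteq\mathcal P(X)$ is compact and $t<\infty$.

The first lemma is the duality of~\cite{LMS}, with one marginal ranging over a convex set.

\begin{lemma}\label{lem:dual}
Let $\mathcal T\subseteq\mathcal P(X)$ be nonempty, convex and compact. Let $V:X\times\hat X\to[0,\infty]$ be lsc, and put $\kappa=\inf_{\mu\in\mathcal T}\mathcal K(\mu,\hat\mu;V)$. Then
\[
e^{-2\kappa}=\inf\Big\{\hat\mu(\hat f)\max_{\mu\in\mathcal T}\mu(f):\ f(x)\hat f(\hat x)\ge e^{-2V(x,\hat x)}\text{ for all }x,\hat x\Big\},
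\]
where $f$ and $\hat f$ are positive functions with bounded continuous logarithms.
\end{lemma}

\begin{proof}
Write $f=e^{-2u}$ and $\hat f=e^{-2\hat u}$, so that the constraint is $u(x)+\hat u(\hat x)\le V(x,\hat x)$. On the convex set of triples $\zeta=(\mu,\alpha,\hat\alpha)$ with $\mu\in\mathcal T$ and finite relative entropies, put
\[
\Lambda(\zeta;u,\hat u)=\tfrac12\KL(\alpha\|\mu)+\tfrac12\KL(\hat\alpha\|\hat\mu)+\alpha(u)+\hat\alpha(\hat u).
\]
By Kantorovich duality~\cite[Theorem~5.10]{Villani}, the supremum of $\alpha(u)+\hat\alpha(\hat u)$ over feasible $(u,\hat u)$ is the minimum of $\LL(V)$ over couplings of $\alpha$ and $\hat\alpha$. Hence $\inf_\zeta\sup_{u,\hat u}\Lambda=\kappa$. The Gibbs formula gives $\inf_\zeta\Lambda=-\frac12\log(\hat\mu(\hat f)\max_\mu\mu(f))$. It remains to show that $\sup_{u,\hat u}\inf_\zeta\Lambda\ge\kappa$.

Fix $t<\kappa$. The sets $\{\zeta:\Lambda(\zeta;u,\hat u)\le t\}$ are compact by~\eqref{eq:compact}, and their intersection is empty. So finitely many feasible pairs satisfy $\max_j\Lambda(\zeta;u_j,\hat u_j)>t$ for all $\zeta$. These functions of $\zeta$ are finite and convex. By finite-dimensional separation, some convex combination of them is at least $t$ everywhere. Since $\Lambda$ is affine in $(u,\hat u)$, this combination comes from one feasible pair.
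\end{proof}

\begin{lemma}\label{lem:aff}
Let $p,\hat p$ be subprobability measures with $\int\sqrt{dp\,d\hat p}\ge G\ge0$, and let $0\le\psi\le1$ be measurable. If $v\ge p(\psi)$ and $1-\hat v\ge\hat p(1-\psi)$, then $\hat v-v\le\sqrt{1-G^2}$.
\end{lemma}

\begin{proof}
Write $p(\psi)=\sin^2\omega$ and $\hat p(1-\psi)=\cos^2\hat\omega$, with both angles in $[0,\pi/2]$. Split the integral using $\psi$ and $1-\psi$. The Cauchy--Schwarz inequality gives $G\le\sin\omega\sin\hat\omega+\cos\omega\cos\hat\omega=\cos(\hat\omega-\omega)$. Finally, $\hat v-v\le\sin^2\hat\omega-\sin^2\omega\le|\sin(\hat\omega-\omega)|$.
\end{proof}

\begin{proof}\textbf{(Proposition~\ref{prop:dp})}
The function $\iota$ is lsc. Suppose that $V_n$ is lsc. By regularity, $T(\cdot|x,w,\rho)$ is continuous in $(x,w,\rho)$, so the objective defining $\kappa_n$ is jointly lsc in $(s,\rho,\LL)$. By~\eqref{eq:compact}, its sublevel sets are compact when $s$ ranges over a compact set. Hence the infimum is attained and $\kappa_n$ is lsc. Then $V_{n+1}$ is lsc too. Monotonicity follows by induction from $V_1\ge V_0$.

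Over $\{\kappa_n<\infty\}$, the minimizers form a Borel set with nonempty compact sections. Such a set has a Borel selector~\cite[Theorem~18.18]{Kechris}. Elsewhere we make any fixed choice. For finite $H$, the functions $S_k=V_{H-k}$ thus give a relation with budget $\mathcal K(\pi,\hat\pi;V_H)$.

For an increasing sequence of lsc functions with compact sublevel sets, the minima converge to the minimum of the limit. By monotone convergence, $V_\infty$ is therefore a fixed point of~\eqref{eq:bellman}, and $\mathcal K(\pi,\hat\pi;V_\infty)=\sup_n\mathcal K(\pi,\hat\pi;V_n)$. The same selection argument gives a stationary relation with $S_k=V_\infty$.

Conversely, induction on $n$ shows that every relation satisfies $S_k\ge V_n$ for finite $n\le H-k$. Its budget is thus at least $\mathcal K(\pi,\hat\pi;V_H)$.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:converse}(i))}
Assume $\Delta<\infty$. Fix a test, a policy $\hat\sigma$ and, if the test is adversarial, a concrete opponent. We define three laws $\QQ,\PP,\hat\PP$ for the seeds and the joint path of $(x,\hat x,a,b,\hat\nu,\nu)$. Under each, $\hat\sigma$ produces $a(k)$ and $\hat\nu(k)$ from the abstract history, and $b(k)$ comes from the concrete opponent or from the prescribed distribution. The next pair of states has the law
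\begin{align*}
\QQ:&\quad\LL_k(dx',d\hat x'),\\
\PP:&\quad T(dx'|x,w,\rho_k)\,\LL_k(d\hat x'|x'),\\
\hat\PP:&\quad\hat T(d\hat x'|\hat x,\hat w,\hat\nu)\,\LL_k(dx'|\hat x').
\end{align*}
The initial pair is treated in the same way, using $\LL_{\rm in}$. Under all three laws, $\nu(k)$ is then drawn from its conditional law given $x'$ under $\rho_k(d\nu)T(dx'|x,w,\nu)$.

The law $\PP$ describes the concrete play of $\mathcal R\hat\sigma$. The law $\hat\PP$ describes an abstract play of $\hat\sigma$ in which the opponent, if there is one, generates $x$ and $\nu$ privately. Hence $\hat\PP(\hat\varphi)\ge\hat J(\hat\sigma)$.

For the laws restricted to the path up to the states at time $k$, the chain rule and~\eqref{eq:init}--\eqref{eq:step} give
\[
\tfrac12\KL(\QQ_{\le k}\|\PP_{\le k})+\tfrac12\KL(\QQ_{\le k}\|\hat\PP_{\le k})+\EE_\QQ S_k(x(k),\hat x(k))\le\Delta .
\]
Since $S_k\ge\iota$, the law $\QQ$ is concentrated on the event $\mathcal G$ that the outputs are related at all times $k\le H$. Relative entropy on the full path space is the supremum over these restrictions. By Jensen's inequality,
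\[
\int_{\mathcal G}\sqrt{d\PP\,d\hat\PP}\ \ge\ \EE_\QQ\Big[\Big(\frac{d\QQ}{d\PP}\frac{d\QQ}{d\hat\PP}\Big)^{-1/2}\Big]\ \ge\ e^{-\Delta}.
\]
Apply Lemma~\ref{lem:aff} to the restrictions of $\PP$ and $\hat\PP$ to $\mathcal G$, with $\psi=\hat\varphi$, $v=\PP(\varphi)$ and $\hat v=\hat\PP(\hat\varphi)$. Its hypothesis follows from~\eqref{eq:compat}. We obtain $\hat J(\hat\sigma)-\PP(\varphi)\le\sqrt{1-e^{-2\Delta}}$ for every concrete opponent.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:converse}(ii))}
\emph{Step 1: a family of tests.} We define classes $\mathcal B_n$ and $\mathcal F_n$ of pairs $(v,\hat v)$ of continuous $[0,1]$-valued functions on $X$ and $\hat X$. A \emph{terminal pair} is $(\psi\circ h,\hat\psi\circ\hat h)$, where $\psi,\hat\psi$ are continuous and $[0,1]$-valued, and $\psi(y)\ge\hat\psi(\hat y)$ on $\Ry$.
\begin{itemize}
\item $\mathcal B_0$ consists of the terminal pairs.
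\item $\mathcal F_n$ consists of the pairs $(\max_a\min_bv_{ab},\ \max_a\min_b\hat v_{ab})$ formed from finite families $(v_{ab},\hat v_{ab})\in\mathcal B_n$.
\item $\mathcal B_{n+1}$ consists of the terminal pairs and the pairs
\begin{equation}\label{eq:pair}
v(x)=\max_{\nu\in U}\int v'\,dT(\cdot|x,w,\nu),\qquad\hat v(\hat x)=\int\hat v'\,d\hat T(\cdot|\hat x,\hat w,\hat\nu),
\end{equation}
where $(v',\hat v')\in\mathcal F_n$, $(w,\hat w)\in\Rw$ and $\hat\nu\in\hat U$.
\end{itemize}
Regularity makes all these functions continuous.

Each member of $\mathcal F_n$ describes an adversarial test. The message and the reply select the entry $(a,b)$. If this entry is terminal, the payoffs are $\psi$ and $\hat\psi$ at the current outputs, and later moves are ignored. Otherwise $(w,\hat w)$ is applied and the test continues with $(v',\hat v')$. Repeating entries makes the alphabets the same on all branches, and~\eqref{eq:compat} holds.

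By induction, the abstract controller secures $\hat v(\hat x(0))$ by sending the first maximizing $a$ and applying the specified $\hat\nu$. The concrete opponent holds the expected payoff to $v(x(0))$ by replying with the first minimizing $b$. Therefore, for finite $n\le H$,
\begin{equation}\label{eq:gap}
d_H\ge\hat\pi(\hat v)-\pi(v)\quad\text{for all }(v,\hat v)\in\mathcal F_n .
\end{equation}

\emph{Step 2: two claims.} We prove the following for all $p,q>0$.
\begin{itemize}
\item[$(A_n)$] If $pq>e^{-2V_n(x,\hat x)}$, then some $(v,\hat v)\in\mathcal B_n$ has $v(x)<p/2$ and $1-\hat v(\hat x)<q/2$.
\item[$(B_n)$] If $\mathcal T,\hat\mu,\kappa$ are as in Lemma~\ref{lem:dual} with $V=V_n$, and $pq>e^{-2\kappa}$, then some $(v,\hat v)\in\mathcal F_n$ has $\max_{\mu\in\mathcal T}\mu(v)<p/2$ and $\hat\mu(1-\hat v)<q/2$.
\end{itemize}

If $\iota(x,\hat x)=\infty$, then $(A_n)$ holds for every $n$. Indeed, choose an open rectangle $O\times\hat O$ around $(h(x),\hat h(\hat x))$ that misses $\Ry$. Take $\psi$ equal to $0$ at $h(x)$ and to $1$ off $O$. Take $\hat\psi$ equal to $1$ at $\hat h(\hat x)$ and to $0$ off $\hat O$.

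If $\iota(x,\hat x)=0$ and $n=0$, then $pq>1$, so $1-q/2<p/2$. A constant in $[0,1]$ strictly between these two numbers gives the required terminal pair. This proves $(A_0)$.

\emph{$(A_n)$ implies $(B_n)$.} By Lemma~\ref{lem:dual} and rescaling, there are positive bounded continuous $f,\hat f$ with
\[
f(x)\hat f(\hat x)>e^{-2V_n(x,\hat x)}\ \text{everywhere},\qquad\max_{\mu\in\mathcal T}\mu(f)<p,\qquad\hat\mu(\hat f)<q .
\]
Fix $t\in(0,1)$. Choose compact sets $K,\hat K$ with $\mu(K)\ge1-t$ for all $\mu\in\mathcal T$ and $\hat\mu(\hat K)\ge1-t$. For each $(x,\hat x)$, claim $(A_n)$ gives a pair in $\mathcal B_n$ with $v_{x\hat x}(x)<f(x)/2$ and $1-\hat v_{x\hat x}(\hat x)<\hat f(\hat x)/2$.

We combine these pairs as in the lattice form of the Stone--Weierstrass theorem. Fix $\hat x$. Finitely many of the open sets $\{v_{x\hat x}<f/2\}$ cover $K$. The componentwise minimum $(v_{\hat x},\hat v_{\hat x})$ of the corresponding pairs satisfies $v_{\hat x}<f/2$ on $K$ and $1-\hat v_{\hat x}(\hat x)<\hat f(\hat x)/2$. Next, finitely many of the open sets $\{1-\hat v_{\hat x}<\hat f/2\}$ cover $\hat K$. The componentwise maximum of the corresponding pairs is a member of $\mathcal F_n$ with
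\[
v<f/2\ \text{on }K,\qquad1-\hat v<\hat f/2\ \text{on }\hat K .
\]
Thus $\mu(v)\le\mu(f)/2+t$ and $\hat\mu(1-\hat v)\le\hat\mu(\hat f)/2+t$. A small $t$ gives $(B_n)$.

\emph{$(B_n)$ implies $(A_{n+1})$.} We may assume $\iota(x,\hat x)=0$. By~\eqref{eq:bellman}, some $(w,\hat w)\in\Rw$ and $\hat\nu$ satisfy $pq>e^{-2\kappa_n(s)}$. Apply $(B_n)$ to $\mathcal T=\{T(\cdot|x,w,\rho):\rho\in\mathcal P(U)\}$ and $\hat\mu=\hat T(\cdot|\hat x,\hat w,\hat\nu)$, and insert the resulting pair in~\eqref{eq:pair}.

\emph{Step 3: conclusion.} Apply $(B_n)$ with $\mathcal T=\{\pi\}$, $\hat\mu=\hat\pi$ and $p=q>e^{-\Delta_n}$. Then~\eqref{eq:gap} gives $d_H>1-p$. Hence $d_H\ge1-e^{-\Delta_n}$ for all finite $n\le H$. The case $H=\infty$ follows from Proposition~\ref{prop:dp}.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:add})}
Take $S_k=\sum_iS_{i,k}$, together with the products of the liftings and of the interfaces. Relative entropy is additive on products, so~\eqref{eq:init} and~\eqref{eq:step} hold for the open network. In an admissible interconnection, either $S_k(x,\hat x)=\infty$ and~\eqref{eq:step} is trivial, or the outputs are related. In the second case~\eqref{eq:adm} gives $(w,\hat w)\in\Rw$, and the local inequalities apply.

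For the equality we show that $V_n=\sum_iV_{i,n}$. This holds for $n=0$, so assume it for $n$. Product liftings give $\kappa_n(s)\le\sum_i\kappa_{i,n}(s_i)$. Conversely, let $(f_i,\hat f_i)$ be feasible in Lemma~\ref{lem:dual} for $V_{i,n}$. Then $f=\prod_if_i$ and $\hat f=\prod_i\hat f_i$ are feasible for $V_n$, and
\[
\max_{\rho\in\mathcal P(\prod_iU_i)}\int f\,dT(\cdot|x,w,\rho)=\prod_i\max_{\nu_i\in U_i}\int f_i\,dT_i(\cdot|x_i,w_i,\nu_i).
\]
The integral of $\hat f$ also factorizes. The lemma yields $e^{-2\kappa_n(s)}\le\prod_ie^{-2\kappa_{i,n}(s_i)}$, so $\kappa_n=\sum_i\kappa_{i,n}$. The supremum in~\eqref{eq:bellman} is over a product set, which gives the claim for $n+1$. The same argument applies to $\mathcal K(\pi,\hat\pi;V_n)$, and Proposition~\ref{prop:dp} completes the proof.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:main})}
Put $\Delta=\sum_i\Delta_H(\hS_i,\Sigma_i)$. By Theorem~\ref{thm:add}, this is the least budget of the open network. Theorem~\ref{thm:converse}(ii) then gives $e^{-\Delta}\ge1-\eta$. The product relation has budget $\Delta$ on the open network and on each admissible interconnection. Conditional laws of a product lifting factorize, so $\prod_i\mathcal R_i$ is an associated refinement. By Theorem~\ref{thm:converse}(i), its loss is at most $\sqrt{1-(1-\eta)^2}$.
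\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:tight})}
\emph{The network.} Choose $H$ such that $\eta/4<8\cdot4^{-H}\le\eta$. For $1\le j\le H$ put
\[
M_0=N,\qquad\lambda_j=\frac{2^{-j}}{\sqrt{M_{j-1}}},\qquad M_j=\lambda_jM_{j-1},\qquad\theta_j=\frac{2^{j-H}}8 .
\]
Every $M_j$ tends to infinity with $N$. Fix $N$ so large that $\lambda_j\le1/2$ for all $j$ and $\sum_j2/(\theta_j^2M_j)\le1/2$.

The state of each chain records the time and whether the chain is alive. All chains start alive, and death is permanent. In the step to time $j$, a living concrete chain survives with probability $1/2$, and a living abstract chain survives with probability $p_j=1/2+\lambda_j$. A chain alive at time $H$ outputs $1$ if it is concrete and $-1$ if it is abstract. All other outputs are $0$, and $\epsilon=1$. The tolerance is thus violated exactly when some index is alive on both sides at time $H$.

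\emph{Proof of (i).} Suppose that $n=n_{j-1}$ indices are alive on both sides at time $j-1$. The number $Z$ of concrete deaths among them has law $\mathrm{Bin}(n,1/2)$. Given $Z$, draw $\hat Z\sim\mathrm{Bin}(n,p_j)$ from a maximal coupling. The likelihood ratio of these laws is monotone, so $\hat Z\ge Z$. Their relative entropy is at most $4n\lambda_j^2$, and Pinsker's inequality gives $\PP(\hat Z\ne Z)\le\lambda_j\sqrt{2n}$.

Among these $n$ indices, let the abstract survivors be the $Z$ indices that died on the concrete side, together with $\hat Z-Z$ others chosen uniformly. By symmetry, this set has the correct abstract law. All remaining abstract chains move independently. Then $n_j=\hat Z-Z$, and so $\EE n_j=M_j$. With $q_j=\PP(n_j>0)$, the Cauchy--Schwarz inequality gives
\[
q_j\le\lambda_j\EE\sqrt{2n_{j-1}}\le\lambda_j\sqrt{2M_{j-1}q_{j-1}}=\sqrt{2\cdot4^{-j}q_{j-1}} .
\]
By induction $q_j\le8\cdot4^{-j}$. This lifting has exact marginals, so the laws $\PP$ and $\hat\PP$ in the proof of Theorem~\ref{thm:converse}(i) coincide. By~\eqref{eq:compat}, the loss is at most $q_H\le\eta$.

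\emph{An estimate for product measures.} Let $Q=\bigotimes_{i\le n}\mathrm{Ber}(r_i)$ and $\hat Q=\mathrm{Ber}(p)^{\otimes n}$, where $\sum_i(p-r_i)\ge t\sqrt n$ and $0<t\le1$. We claim that their total variation distance $u$ is at least $t/7$.

For $z\in\{0,1\}^n$, add the terms $n^{-1/2}\operatorname{sign}(p-r_i)(p-z_i)$ in order, and stop when the sum first leaves $(-1,1)$ or the terms run out. The result lies in $[-2,2]$. Under $\hat Q$ its mean is $0$, and by Kolmogorov's inequality the sum leaves $(-1,1)$ with probability at most $1/4$. Under $Q$ its mean is therefore at least $t(3/4-u)$. Hence $4u\ge t(3/4-u)$, which proves the claim.

\emph{Proof of (ii).} Fix a refinement $\mathcal R$ of product form. In our test, the controller announces a state of the abstract network at each time, and the opponent announces a state of the concrete network. The following quantities are functions of the announcements.

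Let $I_0=\{1,\dots,N\}$. Let $I_j$ consist of the $i\in I_{j-1}$ for which both announced states at time $j$ are ``alive at time $j$'', and now write $n_j=|I_j|$. For $i\in I_{j-1}$, let $r_i$ be the probability that $\mathcal R$ generates this abstract state, given the announced history up to time $j-1$. Let $\tau$ be the first $j\le H$ with
\[
n_{j-1}\ge M_{j-1}/2\quad\text{and}\quad\sum_{i\in I_{j-1}}(p_j-r_i)\ge\theta_j\lambda_jn_{j-1},
\]
and let $\tau=\infty$ if there is none. The event $\{\tau=j\}$ is known at time $j-1$. On this event the preceding estimate applies with $t=2^{-H}/(8\sqrt2)$. It gives a set $E\subseteq\{0,1\}^{I_{j-1}}$ with $\hat Q(E)-Q(E)\ge t/7$. Define the payoffs as follows.
\begin{itemize}
\item If $\tau=j$, let $z$ be the abstract survival pattern on $I_{j-1}$ announced at time $j$. Put $\varphi=\hat\varphi=\frac12(1+\mathbf 1_E(z)-\hat Q(E))$.
\item If $\tau=\infty$ and $I_H\ne\emptyset$, let $i=\min I_H$. Put $\varphi=\frac12\mathbf 1\{y_i(H)=0\}$ and $\hat\varphi=\frac12\mathbf 1\{\hat y_i(H)=-1\}$.
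\item Otherwise put $\varphi=\hat\varphi=\frac12$.
\end{itemize}
Condition~\eqref{eq:compat} holds. On the abstract network, the truthful policy $\hat\sigma$ has expected payoff $1/2$ against every opponent.

Now play $\mathcal R\hat\sigma$ on the concrete network against the truthful opponent. The conditional expected payoff is at most $1/2-t/14$ in the first case, and the payoff is $0$ in the second. We show that one of these cases occurs with probability at least $1/2$.

Put $m_j=M_j\prod_{l\le j}(1-\theta_l)^2$. Since $\sum_l\theta_l\le1/4$, we have $m_j\ge M_j/2$. Condition on a history up to time $j-1$ with $\tau>j$ and $n_{j-1}\ge m_{j-1}$. Because $\mathcal R$ has product form, $n_j$ is a sum of independent Bernoulli variables with means at least $r_i-1/2$. Its mean is therefore at least
\[
(1-\theta_j)\lambda_jn_{j-1}\ge m_j/(1-\theta_j).
\]
By Chebyshev's inequality, $n_j<m_j$ has conditional probability at most $2/(\theta_j^2M_j)$. Summing over $j$ shows that, with probability at least $1/2$, either $\tau\le H$ or $n_H\ge m_H>0$. The loss of $\mathcal R$ is thus at least
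\[
\frac t{28}=\frac{\sqrt{8\cdot4^{-H}}}{896}\ge\frac{\sqrt\eta}{1792}.\qedhere
\]
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:passive})}
\emph{Step 1: a recursion on beliefs.} Consider one finite pair, and let $\chi_{\hat x}$ be the indicator of $\{x:\iota(x,\hat x)=0\}$. For a nonnegative measure $\alpha$ on $X$, put $G_0(\alpha,\hat x)=\sqrt{\alpha(\chi_{\hat x})}$ and
\begin{align*}
\Gamma_n(\alpha,\hat\mu)&=\max\Big\{\sum_{\hat x}\sqrt{\hat\mu(\hat x)}\,G_n(\alpha_{\hat x},\hat x):\ \alpha_{\hat x}\ge0,\ \sum_{\hat x}\alpha_{\hat x}=\alpha\Big\},\\
G_{n+1}(\alpha,\hat x)&=\min_{(w,\hat w)\in\Rw,\,\hat\nu}\ \max_{(\rho_x)}\ \Gamma_n\Big(\sum_x\alpha(x)\chi_{\hat x}(x)T(\cdot|x,w,\rho_x),\ \hat T(\cdot|\hat x,\hat w,\hat\nu)\Big).
\end{align*}
We also define sets of nonnegative functions on $X$. Let $\Phi_0(\hat x)=\{\phi:\phi\ge\chi_{\hat x}\}$. Let $\Psi_n(\hat\mu)$ consist of those $f$ for which some $\hat f:\hat X\to(0,\infty)$ satisfies $\hat\mu(\hat f)\le1$ and $\hat f(\hat x)f\in\Phi_n(\hat x)$ for all $\hat x$. Let $\Phi_{n+1}(\hat x)$ consist of all functions that dominate a convex combination of functions
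\[
x\mapsto\chi_{\hat x}(x)\max_\nu\int f\,dT(\cdot|x,w,\nu),
\]
where $(w,\hat w)\in\Rw$, $\hat\nu\in\hat U$ and $f\in\Psi_n(\hat T(\cdot|\hat x,\hat w,\hat\nu))$. We claim that
\begin{equation}\label{eq:belief}
G_n(\alpha,\hat x)^2=\inf_{\phi\in\Phi_n(\hat x)}\alpha(\phi),\qquad\Gamma_n(\alpha,\hat\mu)^2=\inf_{f\in\Psi_n(\hat\mu)}\alpha(f).
\end{equation}
These formulas give upper semicontinuity in $\alpha$, so the maxima above are attained.

The first identity holds for $n=0$. Assume it for $n$. The set $\mathcal C(\hat x)=\{(p,q):q>0,\ qp\in\Phi_n(\hat x)\}$ is convex, because $\Phi_n(\hat x)$ is convex and upward closed and $q\mapsto1/q$ is convex. It follows that $\Psi_n(\hat\mu)$ is convex. Moreover,
\[
\sqrt t\,G_n(\alpha,\hat x)=\inf_{(p,q)\in\mathcal C(\hat x)}\tfrac12\big(\alpha(p)+tq\big)\quad\text{for }t\ge0.
\]
The splittings of $\alpha$ form a compact convex set, so the minimax theorem gives
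\[
\Gamma_n(\alpha,\hat\mu)=\inf_{(p_{\hat x},q_{\hat x})\in\mathcal C(\hat x)}\tfrac12\Big(\alpha\big(\max_{\hat x}p_{\hat x}\big)+\hat\mu(q)\Big)=\inf_{f\in\Psi_n(\hat\mu),\ t>0}\tfrac12\Big(\frac{\alpha(f)}t+t\Big).
\]
For the last equality, take $t=\hat\mu(q)$, $\hat f=q/t$ and $f=t\max_{\hat x}p_{\hat x}$ in one direction, and $p_{\hat x}=f/t$, $q=t\hat f$ in the other. This proves the second identity. A second use of the minimax theorem, which exchanges $\max_{(\rho_x)}$ and $\inf_f$, gives the first identity for $n+1$.

\emph{Step 2: passive tests.} Let $v$ and $\hat v$ denote the optimal values of a test as functions of the initial state. We claim that, for every $q>0$:
\begin{itemize}
\item each $\phi\in\Phi_n(\hat x)$ has a passive test of horizon $n$ that ignores the first message and satisfies $v\le\phi/(2q)$ and $1-\hat v(\hat x)\le q/2$;
\item each $f\in\Psi_n(\hat\mu)$ has a passive test of horizon $n$ with $v\le f/(2q)$ and $\hat\mu(1-\hat v)\le q/2$.
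\end{itemize}
For $\Phi_0(\hat x)$, take a constant in $[0,1]\cap[1-q/2,1/(2q)]$. Multiply it by $\mathbf 1\{(y(0),\hat h(\hat x))\in\Ry\}$ to get $\varphi$, and by $\mathbf 1\{\hat y(0)=\hat h(\hat x)\}$ to get $\hat\varphi$. For $\Psi_n(\hat\mu)$, the first message names a state $\hat x$, and the test for $\hat f(\hat x)f\in\Phi_n(\hat x)$ with parameter $q\hat f(\hat x)$ is played. For $\Phi_{n+1}(\hat x)$, the random reply selects a term of the convex combination. Its pair $(w,\hat w)$ is applied, the test for its function $f$ follows, and the payoffs are multiplied by the same two indicators. This proves both claims by induction.

Optimizing over $q$ gives $d^\circ_H\ge1-\sqrt{\pi(f)}$ for every $f\in\Psi_H(\hat\pi)$. By induction on $n$, products of members of the local sets $\Phi_{i,n}$ and $\Psi_{i,n}$ belong to the corresponding sets of the open network. With $G=\prod_i\Gamma_{i,H}(\pi_i,\hat\pi_i)$, identity~\eqref{eq:belief} therefore yields $\eta\ge1-G$.

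\emph{Step 3: the refinements.} Subsystem $i$ starts with an optimal splitting of $\pi_i$ in $\Gamma_{i,H}$. Given a splitting $(\alpha_{\hat x})$ and the observed state $x$, it generates $\hat x$ with probability proportional to $\alpha_{\hat x}(x)$, or arbitrarily if all these numbers vanish. It then stores $\alpha_i=\alpha_{\hat x}$. At time $k$ it applies $\nu_i\sim\rho_{x_i}$. The rule $(\rho_x)$ and the next splitting attain the maxima in the definition of $G_{i,H-k}(\alpha_i,\hat x_i)$ for the current $(w_i,\hat w_i,\hat\nu_i)$.

Fix a passive test and a policy $\hat\sigma$. Let $\xi$ be a history of messages, replies, abstract inputs and abstract states that ends with $\hat x(k)$. Let $\varpi(\xi)$ be the product of the conditional probabilities of the policy's moves and of the replies along $\xi$. Let $t_i(\xi)$ be the product of the initial and transition probabilities of $\hS_i$. The abstract play has $\hat\PP(\xi)=\varpi(\xi)\prod_it_i(\xi)$.

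As long as the outputs are related, $w$ is determined by this history. For interconnections this uses $g(y)=\hat g(\hat y)$. The stored measures are then functions $\alpha_i^\xi$ of $\xi$; we set them to zero if an earlier abstract state is related to no concrete state. By induction on $k$, the refined play satisfies
\[
\PP\big(\xi,\ x(k)=x,\ \text{outputs related before time }k\big)=\varpi(\xi)\prod_i\alpha_i^\xi(x_i).
\]
By the recursion for $G_{i,n}$, the quantity
\[
\sum_\xi\varpi(\xi)\prod_i\sqrt{t_i(\xi)}\;G_{i,H-k}\big(\alpha_i^\xi,\hat x_i(k)\big)
\]
is nondecreasing in $k$. At $k=0$ it equals $G$. At $k=H$ it equals $\sum_\xi\sqrt{\hat\PP(\xi)\,\PP(\xi,\mathcal G)}$, where $\mathcal G$ is the event that the outputs are always related. Lemma~\ref{lem:aff} with $\psi=\hat\varphi$ bounds the loss by $\sqrt{1-G^2}\le\sqrt{2\eta-\eta^2}$.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:lin})}
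By induction, each $E_n$ is convex and lsc. The identity holds for $n=0$. Assume it for $n$, fix $s$, and put $e=x-P\hat x$ and $z=Dw-P\hat D\hat w-P\hat B\hat\nu$. It suffices to show that $\kappa_n(s)$ equals the minimum in the definition of $E_{n+1}$.

Given $\nu$ and $\theta$, let $\LL$ be the law of the successors under the noises $\xi+\theta/2$ and $\xi-\theta/2$, where $\xi$ is standard normal. Each marginal has relative entropy at most $\|\theta\|^2/8$. By~\eqref{eq:match}, $x'-P\hat x'=Ae+B\nu+R\theta+z$ almost surely. This gives the upper bound.

Conversely, let $(\rho,\LL)$ have finite cost. Tilt the law $\rho\otimes\mathcal N(0,I)$ of $(\nu,\varsigma)$ by the density $d\LL^1/dT(\cdot|x,w,\rho)$, evaluated at the successor. The tilted law has the same relative entropy as $\LL^1$, and under it the successor has law $\LL^1$. Let $(\bar\nu,\theta_1)$ be its mean. Then $\bar\nu\in U$ by convexity, and the Gibbs formula for linear functions of $\varsigma$ gives $\KL(\LL^1\|T(\cdot|x,w,\rho))\ge\|\theta_1\|^2/2$. Define $\theta_2$ in the same way from $\LL^2$, and put $\theta=\theta_1-\theta_2$. The cost $c$ of $\LL$ is then at least
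\[
\tfrac14\big(\|\theta_1\|^2+\|\theta_2\|^2\big)\ge\tfrac18\|\theta\|^2 .
\]
Under $\LL$, the mean of $x'-P\hat x'$ is $Ae+B\bar\nu+R\theta+z$. Jensen's inequality gives $\LL(V_n)\ge E_n(Ae+B\bar\nu+R\theta+z)$, which proves the lower bound.
\end{proof}

\end{document}
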